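# On the Length of Auxiliary Information in Disclosure Prevention, or A Limited Case for Dalenius

Claude

*Autonomous unpublished manuscript*

## Abstract

Dwork and Naor argue that a useful statistical database cannot meet Dalenius' privacy goal, since suitable auxiliary information turns its answers into a privacy breach. In their motivating example the auxiliary information is a single sentence. We show that in general it must be polynomially long.

We construct a distribution on databases with $d$ attributes, and a mechanism that publishes the covariance matrix. Its spectral-norm error is at most a fraction $\alpha$ of the prior uncertainty. Yet a single release meets Dalenius' goal, up to any fixed error and for breaches of any fixed length, against *all* auxiliary information of up to $\Omega(d^{\alpha/(1+5\alpha)})$ bits. The auxiliary information may depend on the whole database and be tailored to the mechanism, and nobody is computationally bounded.

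The exponent is optimal to first order in $\alpha$. For fixed $\alpha\le1/20$, whenever the covariance is bounded and is not itself disclosive, $O(d^{\alpha/(1-5\alpha)}\log d)$ bits suffice to attack every equally useful mechanism.

## 1 Introduction

Dalenius [5] asked that a statistical database teach nothing about an individual that could not be learned without it. Dwork and Naor [7, 8] identified auxiliary information as the obstacle. Someone who has been told how far a person's height is from a national average needs only the published average to learn that height. Their general attack extracts a key from the useful answers and encrypts a privacy breach under it. When the answers are noisy, the ciphertext is accompanied by the public string of a fuzzy extractor [6]. They treat Hamming distance and remark that other distance measures can be handled in the same way.

The example is persuasive partly because its auxiliary information is short. It is the kind of thing a person might actually know. Can the impossibility result be strengthened so that the auxiliary information is always about as short as the secret? If not, can an accurate release of a standard statistic be safe against *every* short piece of auxiliary information?

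We answer both questions for the covariance matrix, with error measured in the spectral norm. Our curator's data encode the odd-numbered members of two chains of nested random subspaces, whose dimensions grow geometrically. The curator draws the even-numbered members at random and publishes a matrix built from them. Since the members interlace, the analyst learns the variance in every direction to within about $\alpha$. She can find directions of variance near $2$ and near $0$, which nobody could have named beforehand. But these directions take many bits to describe, and we prove that every fact about the data with a short description is almost independent of the release.

Specifically, for this distribution and a single release, $S$ bits of auxiliary information give advantage at most $\varepsilon$ in finding an $\ell$-bit breach whenever
$$(S+\log\tfrac1\varepsilon)(\ell+\log\tfrac1\varepsilon)\le c\,\varepsilon^2 d^{\alpha/(1+5\alpha)}$$
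(Theorem 7). We then give an attack, valid in any norm, which shows that the right exponent is $\alpha+O(\alpha^2)$ when the exact statistic is not itself disclosive (Theorem 10). This case includes a secret that is independent of the data, such as that of an unrelated outsider.

**Related Work.** Kifer and Machanavajjhala [11] prove an impossibility result by varying the prior. Positive results in the direction of Dalenius' goal restrict the adversary's prior [21], or protect only features of high entropy [18]. We keep the game of [8] and restrict only the lengths of the auxiliary information and the breach.

Bounding the length of side information is the idea of the bounded storage model [13, 15]. It is known from that work that a random sample or hash of a long random string is almost independent of any short summary prepared in advance. There the question answered is chosen at random after the summary is fixed. Our mechanism must approximate one fixed statistic, whose exact value the auxiliary information generator knows. We know of no earlier polynomial lower bound on auxiliary information in that situation.

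The closest technical precedent is the work of Klartag and Regev [12] on Raz's vector-in-subspace problem [16]. Our Proposition 3 has the form of their inequality for pairs of orthogonal vectors, and we follow their plan of combining level inequalities with decay of singular values. We need such a bound for entire interlacing chains, and a level inequality stronger than the usual hypercontractive one. Rapidly shrinking level sets appear in the $\ell_\infty$ lower bound of Andoni, Croitoru and Pătraşcu [1].

Our attack is related in spirit to data-dependent hashing, embedding and sketching for norms [2, 14, 3]. Its last step adapts the layered hashing of Fuller, Reyzin and Smith [9], whose fuzzy min-entropy we also use.

### 1.1 The Setting

A trusted curator runs a mechanism once and publishes the result. Equivalently, the curator may answer any number of queries from that one result. As in [8], the auxiliary information may depend on the database, its distribution and the description of the mechanism, but not on the coins of the actual run.

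Logarithms are binary, and all procedures are measurable. The letters $c,C$ denote positive absolute constants that may change from line to line.

## 2 Disclosure Prevention Against Short Auxiliary Information

### 2.1 Formalism and the Construction

A database $DB$ is drawn from a public distribution $\mathcal D$. A generator $\mathcal X$ sees $DB$ and outputs $z\in\{0,1\}^S$. The adversary $\mathcal A$ sees $z$ and $\mathrm{San}(DB)$, while a simulator $\mathcal A^*$ sees only $z$. Each outputs a string $y\in\{0,1\}^\ell$, and *wins* if the breach decider accepts, that is, if $\mathcal C(DB,y)=1$. The *gap* of the attack $(\mathcal X,\mathcal A)$ is
$$\Pr[\mathcal A\text{ wins}]-\sup_{\mathcal A^*}\Pr[\mathcal A^*\text{ wins}].$$
Throughout, breaches have length $\ell$ for both parties.

The utility vector $w=w(DB)$ lies in a finite-dimensional normed space, and the mechanism outputs an estimate $w'$.

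**Definition 1.** *The pair $(\mathcal D,\mathrm{San})$ is $(\alpha,k)$-useful if, for some $R>0$:*

1. *$\|w'-w\|\le\alpha R$ always; and*
2. *$\Pr[\|w-x\|\le R]\le2^{-k}$ for every fixed $x$.*

Thus the mechanism is $1/\alpha$ times more accurate than any prior guess, except with probability $2^{-k}$. In this section $w$ is the $d\times d$ covariance matrix of the rows, and matrix norms are spectral norms. The following summary is made precise in Theorems 7 and 10.

**Theorem 1. [Meta-Theorem.]** *Fix $0<\alpha\le1/20$, $\ell\ge1$ and $0<\varepsilon\le1/2$, and let $d$ grow.*

1. *There is an $(\alpha,\Omega(d))$-useful pair such that, for every decider, an attack with gap above $\varepsilon$ needs $S=\Omega(d^{\alpha/(1+5\alpha)})$.*
2. *Let the breach be a uniform $\ell$-bit secret independent of the rows. Every $(\alpha,\Omega(d))$-useful pair with bounded $w$ admits an attack with gap at least $1-2^{-\ell}-\varepsilon$ and $S=O(d^{\alpha/(1-5\alpha)}\log d)$.*

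**Parameters.** Let $\alpha\le1/10$ and $d\ge C^{1/\alpha}$. Let $L$ be the even integer with $1/\alpha+2\le L<1/\alpha+4$, so that $L\ge12$. Put
$$b=\lfloor d^{1/(L+1)}/64\rfloor,\qquad m_0=4^{L+1}b,\qquad a=m_0^2 .$$
If $C$ is large enough, then $b\ge2^{14}$ and $b\ge d^{\alpha/(1+5\alpha)}/128$.

Partition $[n]$ into *blocks* $I_i^\sigma$ of size $ab^{i-1}$, for $1\le i\le L$ and $\sigma\in\{+,-\}$. The total size satisfies
$$n\le4(16b)^{L+1}\le4^{-L}d\le d/(10^5L^2).$$
Let $G$ be a $d\times n$ matrix of independent standard Gaussians. Let $U_i^\sigma\subset\mathbb R^d$ be the span of its columns in $I_1^\sigma\cup\dots\cup I_i^\sigma$, and let $P_i^\sigma$ be the orthogonal projection onto $U_i^\sigma$. This gives two independent uniformly random chains of subspaces. Write $U_{\rm odd}$ for the collection of $U_i^\sigma$ with $i$ odd, and $U_{\rm even}$ for the rest.

**The database.** Set
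$$M^\sigma=\frac2L\sum_{i\text{ odd}}P_i^\sigma .$$
Then $0\preceq M^\sigma\preceq P_L^\sigma$, and $M^\sigma$ is the identity on $U_1^\sigma$. The $4d$ rows are
$$\pm\sqrt{2d}\,(M^+)^{1/2}e_r\quad\text{and}\quad\pm\sqrt{2d}\,(\mathrm{Id}-M^-)^{1/2}e_r,\qquad r\in[d],$$
listed in a fixed order. They have mean zero and covariance
$$w=\mathrm{Id}+M^+-M^- .$$
The rows determine $U_{\rm odd}$, and conversely. The database may also contain further sensitive data, correlated with the rows in any way. The mechanism ignores these data.

**The mechanism.** San draws $U_{\rm even}$ from its conditional distribution given $U_{\rm odd}$. That is, it chooses each even member uniformly between its two neighbors, where $U^\sigma_{L+1}=\mathbb R^d$. It computes
$$\tilde M^\sigma=\frac2L\sum_{i\text{ even}}P_i^\sigma-\frac1LP_L^\sigma,\qquad \tilde w=\mathrm{Id}+\tilde M^+-\tilde M^- .$$
It outputs $w'=\tilde w$ if $\|\tilde w-w\|\le(L+1)/L^2$, and $w'=w$ otherwise. Since $L$ is even, $\tilde w$ is a function of $U_{\rm even}$ alone.

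We will use a standard estimate. If $E\subset\mathbb R^N$ is a fixed subspace and $F$ is a uniformly random one, both of dimension at most $r$, then
$$\Pr[\|P_EP_F\|>\theta]\le81^r e^{-\theta^2N/8}.\tag{1}$$
Indeed, the norm is at most twice the largest inner product between $1/4$-nets of the two unit spheres. The nets have at most $9^r$ points each, and each inner product exceeds $\theta/2$ with probability at most $e^{-\theta^2N/8}$. See [19] for nets and for the concentration inequalities used below.

**Claim 2.** *The pair $(\mathcal D,\mathrm{San})$ is $(\alpha,c\alpha^2d)$-useful, and $\Pr[w'\ne\tilde w]\le e^{-d/(10L^2)}\le1/b$.*

*Proof.* By (1), we have $\|P_L^+P_L^-\|\le1/L$ except with probability $e^{-d/(10L^2)}$. Call this the good event.

The matrix $\sum_{i\text{ even}}(P_i^\sigma-P_{i-1}^\sigma)$ is a projection onto a subspace of $U_L^\sigma$. Hence $\pm(\tilde M^\sigma-M^\sigma)\preceq P_L^\sigma/L$. On the good event,
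$$\|\tilde w-w\|\le\frac{\|P_L^++P_L^-\|}{L}\le\frac{1+\|P_L^+P_L^-\|}{L}\le\frac{L+1}{L^2},$$
and so $w'=\tilde w$. Take $R=1-1/L$. Then $(L+1)/L^2\le R/(L-2)\le\alpha R$, which is the first condition of Definition 1.

Let $u^\sigma$ be the first column of $G$ in $I_1^\sigma$, normalized. It is uniform on the sphere, and on the good event
$$\langle u^+,wu^+\rangle\ge2-L^{-2},\qquad \langle u^-,wu^-\rangle\le L^{-2}.\tag{2}$$
Fix a matrix $x$. If also $\|w-x\|\le R$, then $\|x\|\le3$ and
$$\langle u^+,xu^+\rangle-\langle u^-,xu^-\rangle\ge 2/L-2/L^2\ge 1/L.$$
So the $6$-Lipschitz function $u\mapsto\langle u,xu\rangle$ is at least $1/(2L)$ from its median at $u^+$ or at $u^-$. By concentration on the sphere, this has probability at most $4e^{-cd/L^2}$. The second condition follows. □

**Approach to Proving Theorem 1.** Part 1 rests on the fact that $U_{\rm odd}$ and $U_{\rm even}$ look independent, even on events of very small probability.

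**Proposition 3.** *Let $f=f(U_{\rm odd})$ and $g=g(U_{\rm even})$ be nonnegative with mean $1$. Suppose $f\le e^s$ and $g\le e^t$, where $s,t\ge1$ and $st\le cb$. Then*
$$|\mathbb E fg-1|\le C\sqrt{st/b}.$$

We expand $f$ and $g$ in Hermite polynomials of $G$. The two functions have different symmetries, which force their coefficients into nearly orthogonal subspaces.

### 2.2 The odd and even subspaces are almost independent

Define the *cells* $J_i^\sigma=I_{i-1}^\sigma\cup I_i^\sigma$ for $1\le i\le L$, where $I_0^\sigma=\emptyset$. A cell is odd or even according to $i$. Cells of the same parity are disjoint. The even cells cover $[n]$, and the odd cells cover everything except $I_L^+\cup I_L^-$.

Mixing the columns of $G$ within an odd cell by an orthogonal matrix does not change $U_{\rm odd}$. The same holds for even cells and $U_{\rm even}$.

We index the coordinates of $(\mathbb R^n)^{\otimes m}$ by *words* in $[n]^m$, and give tensors the Euclidean norm. Let $\mathcal V_m^{\rm odd}$ consist of the tensors that

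- are supported on words all of whose letters lie in odd cells, and
- are fixed by $O^{\otimes m}$ whenever $O$ is an orthogonal map of a single odd cell, extended by the identity.

Define $\mathcal V_m^{\rm even}$ in the same way. Both spaces are zero for odd $m$, as one sees by negating every cell of the relevant parity.

Let ${:}G^{\otimes m}{:}$ be the Wick power of $G$. Its entry at $((r_1,k_1),\dots,(r_m,k_m))$ is $\prod_{r,k}H_{\beta(r,k)}(G_{rk})$, where $\beta(r,k)$ counts the occurrences of $(r,k)$ and $H_\beta$ is the monic Hermite polynomial. Put
$$F_m=\mathbb E[f\,{:}G^{\otimes m}{:}],\qquad F'_m=\mathbb E[g\,{:}G^{\otimes m}{:}].$$
We use two standard facts [10]. The first is Parseval's identity,
$$\mathbb E fg=\sum_{m\ge0}\frac{\langle F_m,F'_m\rangle}{m!}.\tag{3}$$
The second is the diagram formula. The expectation of a product of Wick monomials is a sum over the perfect matchings of their factors that never match two factors of the same monomial. Each matching contributes the product of the covariances of its pairs.

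Fixing the row indices $\mathbf r\in[d]^m$ gives slices $F_m(\mathbf r),F'_m(\mathbf r)\in(\mathbb R^n)^{\otimes m}$. Wick powers commute with orthogonal changes of variables, and $f$ does not depend on the columns in $I_L^\pm$. Therefore
$$F_m(\mathbf r)\in\mathcal V_m^{\rm odd},\qquad F'_m(\mathbf r)\in\mathcal V_m^{\rm even}.$$

For a cell $J$, let $E_J$ be the $n\times n$ coordinate projection onto $J$, divided by $\sqrt{|J|}$. Given a perfect matching $\pi$ of $[2j]$ and a list $\mathbf J$ of one cell per pair, let $e_{\pi,\mathbf J}$ be the tensor product that places the corresponding matrix $E_J$ on each pair. It is a unit tensor with nonnegative entries. Let $\mathcal E^{\rm odd}$ be the family of these tensors that use only odd cells, and define $\mathcal E^{\rm even}$ likewise.

Weyl's first fundamental theorem [20] says that the tensors invariant under an orthogonal group are spanned by products of identity matrices along perfect matchings. Applying it to each cell shows that $\mathcal E^{\rm odd}$ spans $\mathcal V_{2j}^{\rm odd}$ and $\mathcal E^{\rm even}$ spans $\mathcal V_{2j}^{\rm even}$. The near-orthogonality of such tensors in large dimension is familiar from Weingarten calculus [4]. We need the following quantitative form.

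**Claim 4.** *Let $2\le2j\le m_0$.*

*(a) For either parity, every $v\in\mathcal V_{2j}$ satisfies $\|v\|^2\le2\sum_{e\in\mathcal E}\langle v,e\rangle^2$.*

*(b) If $v\in\mathcal V_{2j}^{\rm odd}$ and $v'\in\mathcal V_{2j}^{\rm even}$, then $|\langle v,v'\rangle|\le3(2/\sqrt b)^j\|v\|\|v'\|$.*

*Proof.* Fix a parity, with family $\mathcal E$. Let $\xi$ be a centered Gaussian vector with covariance $\sum_{J'}E_{J'}$, where $J'$ ranges over the cells of that parity. Wick's formula gives $\sum_{e\in\mathcal E}e=\mathbb E\,\xi^{\otimes2j}$. So for $e_{\pi,\mathbf J}$ of either parity,
$$\sum_{e\in\mathcal E}\langle e_{\pi,\mathbf J},e\rangle=\mathbb E\prod_{J\in\mathbf J}\langle\xi,E_J\xi\rangle .$$
The factor $\langle\xi,E_J\xi\rangle$ is a linear combination of variables distributed as $\chi_N^2/N$, with $N=|J\cap J'|\ge a$. The coefficients are nonnegative and sum to
$$\rho(J)=\sum_{J'}\frac{|J\cap J'|}{\sqrt{|J||J'|}} .$$
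Moreover $\mathbb E(\chi_N^2/N)^j=\prod_{i<j}(1+2i/N)\le e^{j^2/a}<3/2$. By the inequalities of Hölder and Minkowski,
$$\sum_{e\in\mathcal E}\langle e_{\pi,\mathbf J},e\rangle\le\frac32\prod_{J\in\mathbf J}\rho(J).$$

If $J$ has the fixed parity, then $\rho(J)=1$. So the Gram matrix of $\mathcal E$ has unit diagonal, nonnegative entries, and row sums at most $3/2$. Its eigenvalues are therefore at least $1/2$. This proves (a). It also shows that the coefficient vector of $v$ in the basis $\mathcal E$ has norm at most $\sqrt2\|v\|$.

If $J$ has the other parity, it meets at most two cells $J'$. Consecutive cells $J_i^\sigma$ and $J_{i+1}^\sigma$ meet in $I_i^\sigma$, and have sizes at least $|I_i^\sigma|$ and $b|I_i^\sigma|$. Hence $\rho(J)\le2/\sqrt b$. The nonnegative matrix of inner products between $\mathcal E^{\rm odd}$ and $\mathcal E^{\rm even}$ thus has all row and column sums at most $\frac32(2/\sqrt b)^j$. Its operator norm obeys the same bound, which proves (b). □

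Next we bound the weight of $f$ in degree $2j$. For fixed $j$, ordinary hypercontractivity gives a bound of order $s^{2j}$, which would halve our final exponent. The symmetry of $f$ gives $s^j$.

**Claim 5.** *If $2\le2j\le m_0$ and $1\le s\le b$, then $\|F_{2j}\|^2/(2j)!\le(Cs)^j$. The same holds for $F'_{2j}$, with $t$ in place of $s$.*

*Proof.* Let $\pi_0=\{\{1,2\},\{3,4\},\dots\}$, and define
$$Z(\mathbf r,\mathbf J)=\langle{:}G^{\otimes2j}{:}(\mathbf r),e_{\pi_0,\mathbf J}\rangle,\qquad \hat f(\mathbf r,\mathbf J)=\mathbb E[fZ(\mathbf r,\mathbf J)],$$
where $\mathbf J$ ranges over lists of odd cells. The tensor $F_{2j}$ is symmetric under permutations of its $2j$ positions, so Claim 4(a) gives
$$\|F_{2j}\|^2\le2\,(2j-1)!!\,\|\hat f\|^2 .$$
Choose an array $\Theta$ of Euclidean norm $1$ such that $\|\hat f\|=\mathbb E fp$, where $p=\sum\Theta(\mathbf r,\mathbf J)Z(\mathbf r,\mathbf J)$. Let $q=2\lceil s\rceil$, and note that $qj\le a$.

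Expand $\mathbb Ep^q$ by the diagram formula. The result is a sum over the perfect matchings $\Gamma$ of the $2jq$ positions in which every edge joins two different copies of $p$. Matched positions must carry the same row index and the same column index.

The union of $\Gamma$ with the $q$ copies of $\pi_0$ consists of cycles. Consider a cycle containing $h\ge2$ pairs from the copies of $\pi_0$. Along it the column index is constant, and hence so is the cell $J$. Summing over that column index gives the factor $|J|^{1-h/2}\le a^{1-h/2}$.

After taking absolute values, what remains is a sum of products of $q$ entries of $|\Theta|$. It has one row variable for each edge of $\Gamma$ and one cell variable for each cycle. Every variable occurs in at least two different copies. Sum out the variables one at a time, using
$$\sum_x\prod_iA_i(x)\le\prod_i\Big(\sum_xA_i(x)^2\Big)^{1/2},$$
which holds for two or more nonnegative factors. This bounds the remaining sum by $\|\Theta\|^q=1$. (A variable repeated within one copy restricts $\Theta$ to a diagonal, which cannot increase its norm.) Therefore
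$$\mathbb Ep^q\le\sum_\Gamma\prod_{\text{cycles}}a^{1-h/2}\le\mathbb E\Big(\frac{\chi_a^2-a}{\sqrt a}\Big)^{qj}\le(Cqj)^{qj/2}.$$
For the middle inequality, the diagram formula expresses the $\chi^2$ moment as the sum of the same positive weights over a larger set of matchings. The last inequality is Bernstein's bound $\|\chi_a^2-a\|_{L_N}\le C(\sqrt{aN}+N)$, with $N=qj\le a$.

Since $0\le f\le e^s$ and $\mathbb Ef=1$, Hölder's inequality gives
$$\|\hat f\|\le e^{s/q}\|p\|_{L_q}\le(Csj)^{j/2}.$$
The claim follows because $(2j-1)!!/(2j)!=1/(2^jj!)\le(e/2j)^j$. □

In high degrees the tensors $e_{\pi,\mathbf J}$ are no longer nearly orthogonal, and we argue differently.

**Claim 6.** *If $m>m_0$, $v\in\mathcal V_m^{\rm odd}$ and $v'\in\mathcal V_m^{\rm even}$, then $|\langle v,v'\rangle|\le e^{-b}\|v\|\|v'\|$.*

*Proof.* For a word, let $N_i$ count its letters in $I_i^+\cup I_i^-$. Every word in the support of $v$ has $N_L=0$. For such a word, choose $i<L$ maximizing $3^iN_i$. Then
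$$N_i\ge3N_{i+1}\quad\text{and}\quad N_i\ge m/3^L.\tag{4}$$
Let $Q_i$ be the coordinate projection onto the words satisfying (4). It follows that
$$|\langle v,v'\rangle|\le\sum_{i<L}\|Q_iv\|\,\|Q_iv'\| .$$

Fix $i$. Let $O$ act by independent uniformly random orthogonal maps on $J_{i+1}^+$ and $J_{i+1}^-$, and as the identity elsewhere. The orthogonal projection $\Pi=\mathbb E\,O^{\otimes m}$ fixes one of $v,v'$. So the $i$th term is at most $\|Q_i\Pi\|\|v\|\|v'\|$, and
$$\|Q_i\Pi\|^2=\|Q_i\Pi Q_i\|\le\mathbb E\|Q_iO^{\otimes m}Q_i\| .$$

Let $P$ be the coordinate projection onto $I_i^+\cup I_i^-$. By (1) and $b\ge2^{14}$, we have $\|POP\|\le1/16$ except with probability $2e^{-a}$. Assume that this bound holds.

Both $Q_i$ and $O^{\otimes m}$ preserve the set $A$ of positions whose letters lie in $J_{i+1}^+\cup J_{i+1}^-$, as well as the letters at all other positions. Fix these, and let $h=|A|$. On the corresponding subspace, $Q_i$ vanishes unless $h\ge m/3^L$. Otherwise it is a sum of at most $2^h$ mutually orthogonal projections
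$$Q_B=P^{\otimes B}\otimes(\mathrm{Id}-P)^{\otimes(A\setminus B)},\qquad B\subseteq A,\quad |B|\ge3h/4 .$$
Any two such sets $B,B'$ share at least $h/2$ positions, so
$$\|Q_BO^{\otimes h}Q_{B'}\|\le\|POP\|^{h/2}\le4^{-h}.$$
A block matrix with at most $2^h$ block rows and columns, and blocks of norm at most $4^{-h}$, has norm at most $2^{-h}$. Hence
$$\|Q_i\Pi\|^2\le2^{-m/3^L}+2e^{-a}\le2e^{-2(b+L)},$$
where we used $m_0/3^L=4(4/3)^Lb\ge4(b+L)$. Summing over $i$ gives the bound $\sqrt2Le^{-b-L}\le e^{-b}$. □

*Proof of Proposition 3.* The term $m=0$ of (3) equals $1$, and the odd terms vanish. Apply Claims 4(b) and 6 to each slice, and then use Cauchy–Schwarz and Claim 5. This gives
$$|\mathbb Efg-1|\le\sum_{j\ge1}3\big(2C\sqrt{st/b}\big)^j+e^{-b}\|f\|_{L_2}\|g\|_{L_2}.$$
For $st\le cb$ the series is $O(\sqrt{st/b})$. The last term is at most $e^{-b+(s+t)/2}\le e^{-b/2}$. □

### 2.3 Strategy for the simulator

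The simulator draws a fresh database from $\mathcal D$, sanitizes it, and runs $\mathcal A$ on the result together with the real auxiliary information $z$.

Suppose that $S,\ell\ge1$, that $0<\varepsilon\le1/2$, and that
$$(S+\log\tfrac1\varepsilon)(\ell+\log\tfrac1\varepsilon)\le c\,\varepsilon^2d^{\alpha/(1+5\alpha)}.\tag{5}$$
Replace $w'$ by $\tilde w$ in both the real and the simulated experiment. By Claim 2, this changes each winning probability by at most $1/b\le\varepsilon/5$. Define
$$\varphi_{z,y}=\Pr[\mathcal X(DB)=z,\ \mathcal C(DB,y)=1\mid U_{\rm odd}],\qquad \psi_{z,y}=\Pr[\mathcal A(z,\tilde w)=y\mid U_{\rm even}].$$
The adversary wins with probability $\sum_{z,y}\mathbb E[\varphi_{z,y}\psi_{z,y}]$. The simulator wins with probability $p^*=\sum_{z,y}\mathbb E\varphi_{z,y}\,\mathbb E\psi_{z,y}$. Also,
$$\sum_{z,y}\mathbb E\varphi_{z,y}\le2^\ell,\qquad\sum_{z,y}\mathbb E\psi_{z,y}=2^S.$$

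Let $\eta=\varepsilon/12$. Apply Proposition 3 to $\varphi_{z,y}+\eta2^{-S}$ and $\psi_{z,y}+\eta2^{-\ell}$, each divided by its mean. We may take $s=\ln(2^{S+1}/\eta)$ and $t=\ln(2^{\ell+1}/\eta)$. If the constant in (5) is small enough, the proposition applies with error at most $\varepsilon/4$. Therefore
$$\begin{aligned}\sum_{z,y}\mathbb E[\varphi_{z,y}\psi_{z,y}]&\le(1+\varepsilon/4)\sum_{z,y}(\mathbb E\varphi_{z,y}+\eta2^{-S})(\mathbb E\psi_{z,y}+\eta2^{-\ell})\\&\le(1+\varepsilon/4)(p^*+3\eta)\ \le\ p^*+3\varepsilon/5 .\end{aligned}$$
Restoring $w'$ costs at most $2\varepsilon/5$. We have proved our main result.

**Theorem 7. [Short Auxiliary Information.]** *Let $0<\alpha\le1/10$ and $d\ge C^{1/\alpha}$. The pair $(\mathcal D,\mathrm{San})$ of Section 2.1 is $(\alpha,c\alpha^2d)$-useful for the covariance matrix in the spectral norm. Let $S,\ell\ge1$ and $0<\varepsilon\le1/2$ satisfy (5). Then for every decider $\mathcal C$, every generator $\mathcal X$ with $S$-bit output, and every adversary $\mathcal A$ with $\ell$-bit output, the simulator above satisfies*
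$$\Pr[\mathcal A(\mathcal X(DB),\mathrm{San}(DB))\text{ wins}]-\Pr[\mathcal A^*(\mathcal X(DB))\text{ wins}]\le\varepsilon .$$

#### 2.3.1 Comments

**Independence:** Take $\ell=1$ and the decider that accepts exactly the string $1$. The theorem then says that the pair $(z,w')$ is within statistical distance $\varepsilon$ of the product of its marginals. So a secret and the auxiliary information are *jointly* almost independent of the release, provided their total length $S$ satisfies (5) with $\ell=1$.

**Fuzzy extractors:** Apply the previous comment to $z=(p,r)$, where $p$ is the public string of a fuzzy extractor applied to $w$, and $r$ is a single key bit. Suppose that $(p,r)$ is within distance $0.1$ of $p$ paired with an independent uniform bit, and that $r$ is recovered from $(p,w')$ with probability at least $0.9$. Then $p$ has length $\Omega(d^{\alpha/(1+5\alpha)})$. This bounds the parameter $k'$ of [8] from below for the spectral norm, even for extractors designed for this one distribution.

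## 3 An Attack with a Nearly Matching Exponent

Let $\|\cdot\|$ now be any norm on $\mathbb R^\kappa$, and let $|\cdot|$ be a Euclidean norm with $\|x\|\le|x|\le D\|x\|$. For the spectral norm on $d\times d$ matrices, the Frobenius norm gives $D=\sqrt d$.

**Assumption 1.** Let $0<\alpha\le1/20$ and $0<\varepsilon\le1/2$.

1. The vector $w$ is bounded, and $(\mathcal D,\mathrm{San})$ is $(\alpha,k)$-useful with $k\ge K:=3\ell+\lceil C\log(D/(\alpha\varepsilon))\rceil$.
2. With probability at least $1-\gamma$, the database has a breach of length $\ell$.
3. One of the following holds.
   - (a) No procedure given only $w$ wins with probability above $\mu$. In this case put $\beta=\alpha$.
   - (b) No procedure given only $\mathrm{San}(DB)$ wins with probability above $\mu$. In this case put $\beta=2\alpha$.

In case (a) the generator sets $V=w$. In case (b) it follows [8] and lets $V$ be the output of its own run of San. Either way, $V$ is within $\beta R$ of the adversary's vector $W'=w'$.

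In this section, let $L$ be the largest integer with $L+4<1/\beta$. Then $L\ge1/\beta-5\ge5$. Both parties round their vectors to a sufficiently fine finite grid, for which the strict inequality leaves room. After rescaling, we may therefore assume that:

- $V$ and $W'$ take finitely many values, and $\|V-W'\|\le1$;
- every ball of radius $L+3$ contains $W'$ with probability at most $2^{-K}$;
- no procedure given only $V$ wins with probability above $\mu$.

### 3.1 A short description of an unlikely property of the release

Put $\lambda=D^{-1/L}/(3L)$.

**Claim 8.** *For every finitely supported distribution $\nu$ on $\mathbb R^\kappa$, there are a point $x_0$ and maps $\Phi,\Psi$ into the Euclidean unit ball such that $\mathbb E_\nu\Psi=0$ and*
$$\langle\Phi(x),\Psi(x')\rangle\ge\lambda\qquad\text{whenever }\|x-x_0\|\ge L+2\text{ and }\|x-x'\|\le1 .$$

*Proof.* For $t=0,\dots,L$, let $\delta_t(x)$ be the Euclidean distance from $x$ to $\{v:\|v\|\le t\}$. This function is convex, and its subgradients have Euclidean length at most $1$. If $\|x\|>t$, its only subgradient at $x$ is $(x-v)/\delta_t(x)$, where $v$ is the nearest point of the set.

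Choose $x_0$ to minimize the coercive convex function $\mathbb E_{x'\sim\nu}\sum_{t\text{ odd}}\delta_t(x'-x_0)$, and translate so that $x_0=0$. By the sum rule for subgradients, we can choose subgradients $u_t(x)$ of $\delta_t$ at every $x$ so that $\mathbb E_\nu\sum_{t\text{ odd}}u_t=0$. Set
$$\Phi=\frac1L\sum_{t\text{ even}}u_t,\qquad\Psi=\frac1L\sum_{t\text{ odd}}u_t .$$

Suppose that $\|x_1-x_2\|\le1$, that $t_1<t_2$, and that $\|x_1\|>t_1$. The point $x_1-\delta_{t_1}(x_1)u_{t_1}(x_1)$ has norm at most $t_1$. So $x_2-\delta_{t_1}(x_1)u_{t_1}(x_1)$ has norm at most $t_2$, and $\delta_{t_2}$ vanishes there. The subgradient inequality at $x_2$ now gives
$$\langle u_{t_1}(x_1),u_{t_2}(x_2)\rangle\ge\delta_{t_2}(x_2)/\delta_{t_1}(x_1).\tag{6}$$

Take $x,x'$ as in the claim. Put $\theta_t=\delta_t(x)$ for even $t$ and $\theta_t=\delta_t(x')$ for odd $t$. All these numbers are positive. By (6), every term in the expansion of $\langle\Phi(x),\Psi(x')\rangle$ is nonnegative. Keeping only the terms with consecutive indices, and using the AM–GM inequality,
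$$L^2\langle\Phi(x),\Psi(x')\rangle\ge\sum_{t<L}\frac{\theta_{t+1}}{\theta_t}\ge L\Big(\frac{\theta_L}{\theta_0}\Big)^{1/L}.$$
Finally, $\theta_0\le D\|x\|$ and $\theta_L\ge\|x\|-1-L\ge\|x\|/(L+2)$, while $(L+2)^{1/L}\le3$. □

Let $h=\lceil\log(5/\varepsilon)\rceil$, $\eta=2^{-h}$ and $T=\lceil40\lambda^{-2}(K+h)\rceil$.

**Claim 9.** *There are a function $\Omega=\Omega(V)$, whose values are binary strings of length at most $T$, and sets $B_\omega$ such that*
$$\Pr[W'\in B_\omega]\le2^{-K}\ \text{ for every fixed }\omega,\qquad\Pr[W'\in B_\Omega]\ge1-\eta .$$

*Proof.* We label each node $\omega$ of a binary tree of depth $T$ with a distribution $\nu_\omega$. The root gets the distribution $\nu$ of $W'$. At an internal node, let $x_\omega,\Phi_\omega,\Psi_\omega$ come from Claim 8 applied to $\nu_\omega$. With $\tau=\lambda/16$ and a vector $g_\omega$ to be chosen, define
$$\nu_{\omega\sigma}(x')\ \propto\ \nu_\omega(x')\exp\big(\tau\sigma\langle g_\omega,\Psi_\omega(x')\rangle\big),\qquad\sigma=\pm1 .$$
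The vector $V$ determines a walk down the tree. At an internal node $\omega$, the walk stops if $\|V-x_\omega\|<L+2$. Otherwise it moves to the child $\sigma=\operatorname{sign}\langle g_\omega,\Phi_\omega(V)\rangle$. Let $\Omega$ be the final node, and put
$$\Lambda_\omega=\mathbb E\Big[\mathbf 1\{\text{the walk visits }\omega\}\,\frac{\nu(W')}{\nu_\omega(W')}\Big].$$

Fix a value $(x,x')$ of $(V,W')$ whose walk visits $\omega$ and continues, to the child $\sigma$. Then
$$\frac{\nu_\omega(x')}{\nu_{\omega\sigma}(x')}=\mathbb E_{x''\sim\nu_\omega}\exp\big(\tau\sigma\langle g_\omega,\Psi_\omega(x'')-\Psi_\omega(x')\rangle\big).$$
Average this over a standard Gaussian $g_\omega$, using $e^v\le v+e^{v^2}$. Since $\Psi_\omega$ has mean zero, the linear term contributes
$$-\tau\sqrt{2/\pi}\,\frac{\langle\Phi_\omega(x),\Psi_\omega(x')\rangle}{|\Phi_\omega(x)|}\le-0.79\,\tau\lambda .$$
The other term contributes at most $(1-8\tau^2)^{-1/2}\le1+5\tau^2$. The total is at most $1-\lambda^2/40$. So, working down from the root, we can fix each $g_\omega$ so that
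$$\Lambda_{\omega+}+\Lambda_{\omega-}\le(1-\lambda^2/40)\Lambda_\omega.$$
It follows that $\sum_{|\omega|=T}\Lambda_\omega\le2^{-K}\eta$.

For $|\omega|<T$, let $B_\omega$ be the ball of radius $L+3$ about $x_\omega$. It contains $W'$ whenever the walk stops at $\omega$. For $|\omega|=T$, let $B_\omega=\{x':\nu_\omega(x')\ge2^K\nu(x')\}$. In both cases $\nu(B_\omega)\le2^{-K}$. Markov's inequality gives $\Pr[W'\notin B_\Omega]\le2^K\sum_{|\omega|=T}\Lambda_\omega\le\eta$. □

### 3.2 Strategy for $\mathcal X$ and $\mathcal A$

We turn $\Omega$ into a key by layered hashing [9]. Since $\lambda^{-2}\le9(D/\alpha)^2$, a large enough constant in the definition of $K$ ensures that
$$K\ge2\ell+4h+1+\log T.\tag{7}$$

For $\omega$ in the support of $\Omega$, let $p(\omega)=\Pr[\Omega=\omega]$, and call $j(\omega)=\lceil\log(1/p(\omega))\rceil$ its *level*. A level $j$ is *admissible* if $K-h\le j\le T+1+h$. There are at most $T$ admissible levels. Give each $\omega$ of admissible level $j$ a *tag* of $j-K+2h$ bits, to be fixed below. The *header* of $\omega$ consists of its level and its tag.

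The generator $\mathcal X$ proceeds as follows.

- Compute $\Omega$. If its level is not admissible, output $\bot$.
- Find a breach $y\in\{0,1\}^\ell$, taking $y=0^\ell$ if there is none.
- Choose $\phi$ from a pairwise independent family of functions from tree nodes to $\{0,1\}^\ell$.
- Output $z=(\text{header of }\Omega,\ \phi,\ \phi(\Omega)\oplus y)$.

This takes $O(T)$ bits. The adversary looks for the unique $\omega$ with the given header and with $W'\in B_\omega$, and uses it to remove the pad.

**The adversary.** Let $q(x')=\sum_{\omega:\,x'\in B_\omega}p(\omega)$, so that $\mathbb Eq(W')\le2^{-K}$. Each of the three events
$$W'\notin B_\Omega,\qquad q(W')>2^{h-K},\qquad j(\Omega)>T+1+h$$
has probability at most $\eta$. For the third, use that there are fewer than $2^{T+1}$ nodes.

Suppose none of them occurs. Then $p(\Omega)\le q(W')\le2^{h-K}$, so the level $j$ of $\Omega$ is admissible. Moreover, at most $2^{j+h-K}$ nodes of level $j$ have $W'\in B_\omega$. With independent random tags, another such node shares the tag of $\Omega$ with probability at most $\eta$. Fix tags that achieve this bound on average over $(V,W')$. Then $\mathcal A$ wins with probability at least $1-\gamma-4\eta$.

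**The simulator.** We may take $\mathcal A^*$ to be deterministic. Let $z^\circ$ be $z$ with its last field replaced by uniform bits, and let $z^\circ=\bot$ if $z=\bot$. Since $z^\circ$ can be sampled from $V$, we have $\Pr[\mathcal A^*(z^\circ)\text{ wins}]\le\mu$.

In comparing $z$ with $z^\circ$, we must allow for a simulator that outputs a breach other than $y$. For a header $H$ and strings $y^*,r\in\{0,1\}^\ell$, define
$$N_{H,y^*,r}(\phi)=\sum_{\omega\text{ with header }H}\Pr[\Omega=\omega,\ y=r\oplus\phi(\omega),\ \mathcal C(DB,y^*)=1].$$
The probability that $z\ne\bot$ and $\mathcal A^*(z)$ wins is
$$\sum_{H,r}\mathbb E_\phi\, N_{H,\mathcal A^*(H,\phi,r),r}(\phi).$$
For $z^\circ$ the same formula holds, with each function $N_{H,y^*,r}$ replaced by its mean over $\phi$.

Write $c_H=\sum p(\omega)^2$, summed over the nodes with header $H$. Pairwise independence gives $\operatorname{Var}N_{H,y^*,r}\le2^{-\ell}c_H$. So the two winning probabilities differ by at most
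$$\sum_{H,r}\Big(\sum_{y^*}\operatorname{Var}N_{H,y^*,r}\Big)^{1/2}\le2^\ell\sum_H\sqrt{c_H}.$$
Level $j$ has $2^{j-K+2h}$ headers, and its nodes have $p(\omega)\le2^{1-j}$. Applying Cauchy–Schwarz twice, and then (7),
$$2^\ell\sum_H\sqrt{c_H}\le2^\ell\sum_{j\text{ admissible}}\big(2^{1+2h-K}\Pr[j(\Omega)=j]\big)^{1/2}\le2^\ell\big(T\,2^{1+2h-K}\big)^{1/2}\le\eta .$$
Thus $\mathcal A^*$ wins with probability at most $\mu+\eta$. Since $5\eta\le\varepsilon$ and $1/L\le\beta/(1-5\beta)$, we obtain the following.

**Theorem 10. [Longer Auxiliary Information.]** *Under Assumption 1, there is an attack with gap at least $1-\gamma-\mu-\varepsilon$, against all simulators with $\ell$-bit output, whose auxiliary information has length*
$$S\le C\,\alpha^{-2}\,D^{2\beta/(1-5\beta)}\Big(\ell+\log\frac{D}{\alpha\varepsilon}\Big).$$

Part 1 of Theorem 1 follows from Theorem 7. Part 2 is case (a) of Theorem 10, with $D=\sqrt d$, $\gamma=0$ and $\mu=2^{-\ell}$.

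## 4 Discussion

The example cannot be built from diagonal matrices, on which the spectral norm is the $\ell_\infty$ norm. In that norm Claim 9 holds with only $K\lceil\log2\kappa\rceil$ bits, by the halving argument behind the median mechanism [17]. Let $x_0$ be the coordinatewise median of $W'$, conditioned on the inequalities named so far. If $V$ is within distance $1$ of $x_0$, stop. Otherwise name a coordinate and a sign in which $V$ exceeds $x_0$ by more than $1$. Then $W'$ lies strictly on the same side of the median, and the probability of the described set at least halves. So a surprising answer on a fixed list of queries can be pointed to cheaply. A surprising direction in $\mathbb R^d$ cannot.

For the same reason, Theorem 7 is specific to classical auxiliary information. Encode an independent secret bit as a random unit vector in $U_1^+$ or in $U_1^-$, using $\lceil\log d\rceil$ qubits. Without the release, this state is maximally mixed whatever the bit. Given the release, the measurement $\{w'/2,\ \mathrm{Id}-w'/2\}$ recovers the bit with probability $1-O(\alpha)$, by (2).

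Our example does not weaken the case for differential privacy. It uses a specially designed prior, it covers one release, and Theorem 10 defeats it with a longer string. It shows that polynomial length is an unavoidable cost of extending the impossibility result to the spectral norm.

Two quantitative questions remain. We do not know whether the product in (5) can be replaced by a sum. We also do not know whether the doubling of $\alpha$ in case (b), which comes from simulating the sanitizer as in [8], is necessary.
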